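\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\hX}{\widehat{\mathcal X}^{\,N}}
\newcommand{\Coll}{\mathscr C}
\newcommand{\Ham}{\mathscr H_\lambda}
\newcommand{\Kant}{\mathscr K}
\newcommand{\M}{\mathsf M_\nu}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\jap}[1]{\langle #1\rangle}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
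\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Semi-discrete Wasserstein energy and optimal Langevin temperature across collisions: rough targets in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu$ be a probability measure on $\R^d$ with finite second moment, fix masses $p_1,\dots,p_N>0$, and let
\[
E(X)=\frac12W_2^2\Bigl(\nu,\sum_{i=1}^Np_i\delta_{x_i}\Bigr).
\]
Gu, Guo, and Zhang solved the entropy-regularized temperature control problem for the Langevin dynamics of $E$ away from collisions, for $d\ge2$ and a positive continuous $W^{1,1}$ density on a convex body. We treat the full configuration space.

We first bound the second-order increments of $E$ from below in terms of a maximal Radon transform of $\nu$, and find the sharp Sobolev regularity across collisions. For every $d\ge1$ and every $\nu$, we then identify the value function as the unique Sobolev solution of polynomial growth of the Hamilton--Jacobi--Bellman equation. For bounded densities with compact support, this solution is classical across collisions if and only if all masses are equal.

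Although the optimal temperature can be discontinuous, the feedback equation has a unique strong solution from every collision-free configuration in each of the following cases: all targets when $d=1$; densities with sufficient polynomial decay; and, when $d\ge3$, compactly supported densities in $L^r$ with $r>d/(d-1)$. The same holds from almost every configuration for finitely supported targets and for compactly supported, possibly singular, targets with finite Riesz energy of some order greater than two.

\medskip
\noindent\textbf{Keywords.} Semi-discrete optimal transport; Radon transform; exploratory HJB equation; discontinuous feedback; pathwise uniqueness.
\end{abstract}

\section{Introduction}

Placing $N$ atoms of given masses as close as possible to a target measure is the fixed-capacity version of optimal quantization \cite{GL}. The resulting energy is not convex. It is therefore natural to add noise to its gradient flow and to select the temperature by optimal control, as proposed for smooth objectives in \cite{GXZ}. Gu, Guo, and Zhang \cite{GGZ} carried out this program for the semi-discrete energy.

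Their analysis avoids the configurations where two sites collide. It requires $d\ge2$, so that the diffusion misses these configurations, and a regular target, so that the energy is $C^2$ elsewhere. It does not decide uniqueness for the Hamilton--Jacobi--Bellman (HJB) equation or describe the value function at collisions.

The present paper addresses these four points. Semiconcavity alone suffices to solve the state equation, and the HJB equation can be solved on the whole space. The main difficulty is the feedback equation, whose diffusion coefficient inherits the singularities of the gradient of the energy. For $d\ge2$ we control these singularities through the one-dimensional projections of the target. For $d=1$ they are jumps, which the process has to cross.

\subsection{Problem formulation}

Fix $d\ge1$ and $N\ge2$, and put $m:=dN$. The only standing hypothesis is the following.

\begin{assumption}[Target and masses]\label{ass}
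The measure $\nu$ is a Borel probability measure on $\R^d$ with $\kappa^2:=\int|y|^2\dd\nu<\infty$. The numbers $p_1,\dots,p_N$ are positive and sum to one.
\end{assumption}

For $X=(x_1,\dots,x_N)\in\R^m$, let $E(X):=\frac12W_2^2(\nu,\sum_ip_i\delta_{x_i})$. Set
\[
P:=\operatorname{diag}(p_1I_d,\dots,p_NI_d),\qquad
\Coll:=\bigcup_{i<j}\{x_i=x_j\},\qquad \hX:=\R^m\setminus\Coll .
\]
A \emph{splitting} is a family of nonnegative measures $(\nu_i)$ with $\sum_i\nu_i=\nu$ and $\nu_i(\R^d)=p_i$. Its \emph{moment vector} is $(\int y\dd\nu_i)_{i\le N}\in\R^m$. Transport plans correspond to splittings, so, as in \cite[Lemma~2.2]{GGZ},
\begin{equation}\label{eq:S}
E(X)=\frac12X\cdot PX+\frac12\kappa^2-S(X),\qquad
S(X):=\max_{(\nu_i)}\sum_{i=1}^Nx_i\cdot\int y\dd\nu_i .
\end{equation}
The function $S$ is convex, positively one-homogeneous, and $\kappa$-Lipschitz. The moment vector of an optimal splitting belongs to $\partial S(X)$. Let $s(X)$ be the element of least norm in $\partial S(X)$, and define
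\[
\nabla E(X):=PX-s(X),\qquad X\in\R^m .
\]
This Borel map is the usual gradient almost everywhere. The processes below spend no time in Lebesgue-null sets, so the choice of $s$ at the remaining points has no effect.

\subsection{Relation to previous work and contributions}

The closest results are Theorems~1.1 and~1.2 of \cite{GGZ}. Both assume that $\nu$ has a positive density in $C(\Omega)\cap W^{1,1}(\Omega^\circ)$ on a convex body $\Omega$.

\begin{enumerate}
\item \emph{The energy.} Building on \cite{dGKL}, Theorem~1.1 of \cite{GGZ} gives $E\in C^2(\hX)$ and $D^2E\le P$. H\"older continuity of the Hessian is left aside in \cite[Remark~2.10]{GGZ}; for the dual functional with fixed sites it is proved in \cite{KMT}. We prove it for moving sites. We also give a lower second-order bound which needs no density, and determine the Sobolev regularity at $\Coll$. The harmonic analysis is imported from Oberlin and Stein \cite{OS} and from projection theory \cite{Mattila}. The graph of mass exchanges in Lemma~\ref{lem:exchange} follows an idea used by Bansil and Kitagawa \cite{BK} for perturbations of the masses.

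\item \emph{The HJB equation.} The relaxed formulation and the Gibbs feedback come from \cite{WZZ,GXZ}, and the equation for twice differentiable objectives is studied in \cite{TZZ}. For $d\ge2$, Theorem~1.2 of \cite{GGZ} shows that the value function is a $C^{2,\beta}_\loc$ solution on $\hX$ for some $\beta$, and that the feedback is strongly solvable and optimal. We reuse its inversion of the Hamiltonian and its polarity argument. Verification with Sobolev solutions is classical \cite{Krylov}; see \cite{DW} and the references there for recent work with measurable drifts. What is specific here is the solvability of the state equation for every control and every target, and the characterization of regularity at collisions by the masses.

\item \emph{The feedback equation.} Maximal-function arguments for Sobolev coefficients are well established; see, for example, \cite{CJ}. We combine them with a pointwise bound whose angular structure allows every collision-free starting point. For jumps of the diffusion coefficient, pathwise uniqueness on the line is due to Nakao \cite{Nakao} and Le Gall \cite{LeGall}. Particle systems with coefficients depending only on rank are treated in \cite{IKS}; see also \cite{GK} for state-dependent rank-based systems. Our one-sided limits vary along the collision hyperplanes, and we prove the statement needed for this case in Proposition~\ref{prop:flat}. That proof uses the functions of Yamada and Watanabe \cite{YW}. Both it and Lemma~\ref{lem:k} use Le Gall's interpolation between two solutions.
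\end{enumerate}

\subsection{Main results}

\noindent\textbf{Regularity of the energy.}
For $e\in\Sph$ define the concentration function
\begin{equation}\label{eq:M}
\M(e):=\sup_{t\in\R,\ \eps>0}\frac1\eps
\int_{\{|e\cdot y-t|<\eps(1+|y|)\}}(1+|y|)\,\nu(\mathrm dy)\in(0,\infty].
\end{equation}
It is lower semicontinuous by Fatou's lemma. Lemma~\ref{lem:examples} shows the following.
\begin{enumerate}[label=\textup{(M\arabic*)},leftmargin=3.2em]
\item $\M$ is bounded if $\nu$ has a density $\rho(y)\le C(1+|y|)^{-k}$ with $k>d+2$. This covers Gaussian targets and all targets of \cite{GGZ}.
\item $\M\in L^d(\Sph)$ if $d\ge3$ and $\nu$ has a compactly supported density in $L^r$ with $r>d/(d-1)$.
\item $\M\in L^2(\Sph)$ if $\nu$ has compact support and $\iint|y-y'|^{-\gamma}\nu(\mathrm dy)\nu(\mathrm dy')<\infty$ for some $\gamma\in(2,d)$. This covers the normalized volume of any compact smooth submanifold of dimension at least three.
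\end{enumerate}
For $X\in\hX$ put
\[
r_{ij}:=|x_i-x_j|,\qquad e_{ij}:=\frac{x_i-x_j}{r_{ij}},\qquad
g(X):=\sum_{i<j}\frac{\M(e_{ij})}{r_{ij}} .
\]

\begin{theorem}\label{thm:energy}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $X\in\hX$ and $g(X)<\infty$, then $E$ is differentiable at $X$ and, for all $\Xi=(\xi_i)\in\R^m$,
\begin{equation}\label{eq:twosided}
-\sum_{i<j}\frac{\M(e_{ij})}{r_{ij}}|\xi_i-\xi_j|^2
\le E(X+\Xi)-E(X)-\nabla E(X)\cdot\Xi-\frac12\Xi\cdot P\Xi\le0 .
\end{equation}
If $\M$ is bounded, then $E\in C^{1,1}_\loc(\hX)$.
\item If $1\le r<d$ and $\M\in L^r(\Sph)$, then $E\in W^{2,r}_\loc(\R^m)$. If $\nu$ has no atoms, then $E\notin W^{2,d}_\loc(\R^m)$.
\item Suppose that $\nu$ has a positive density $\rho\in C^{0,\alpha}(\Omega)$ on a convex body $\Omega$, where $0\le\alpha\le1$ and $\alpha=0$ means continuity. Then $E\in C^{2,\alpha}_\loc(\hX)$, and the normalized Laguerre weights are of class $C^{1,\alpha}_\loc$. Even for constant $\rho$, the energy need not belong to $C^3(\hX)$.
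\end{enumerate}
\end{theorem}

\noindent\textbf{Temperature control on the full space.}
Fix $0<a<1$, $\vartheta>0$, and $\lambda>0$. For $\varpi\in\mathcal P([a,1])$, let $\bar u(\varpi)$ be its mean. Let $\Ent(\varpi):=\int_a^1f\log f$ if $\varpi$ has a density $f$, and $\Ent(\varpi):=\infty$ otherwise. By Jensen's inequality, $\Ent>0$.

A \emph{weak control} consists of a filtered probability space satisfying the usual conditions, an $m$-dimensional Brownian motion $W$ for this filtration, and a progressive $\mathcal P([a,1])$-valued process $\pi$. The control is \emph{strong} if the filtration is the augmented filtration of $W$. Up to $\mathrm dt\otimes\P$-null sets, strong controls are the admissible controls of \cite{GGZ}. The state, the cost, and the value are
\begin{gather}
\mathrm dX_t=-\nabla E(X_t)\dd t+\sqrt{2\bar u(\pi_t)}\dd W_t,\qquad X_0=X,\label{eq:state}\\
J_\lambda(X;\pi):=\E\int_0^\infty e^{-\vartheta t}\bigl(E(X_t)+\lambda\Ent(\pi_t)\bigr)\dd t,\qquad
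v_\lambda(X):=\inf_{\pi\ \mathrm{strong}}J_\lambda(X;\pi).\notag
\end{gather}
For $q\in\R$, let $\varpi_q$ be the law on $[a,1]$ with density proportional to $e^{-uq/\lambda}$, and put
\[
\Ham(q):=-\lambda\log\int_a^1e^{-uq/\lambda}\dd u .
\]
Then $\Ham'(q)=\bar u(\varpi_q)\in(a,1)$ and $\Ham''<0$. In particular, $\Ham$ is a smooth diffeomorphism of $\R$. The HJB equation is
\begin{equation}\label{eq:HJB}
-\vartheta w-\nabla E\cdot\nabla w+E+\Ham(\Delta w)=0 .
\end{equation}
A \emph{solution of polynomial growth} on an open set $O$ is a function $w\in W^{2,r}_\loc(O)$, for some $r>m$, which satisfies \eqref{eq:HJB} almost everywhere and obeys a bound $|w(X)|\le C(1+|X|)^k$ on $O$. Set
\[
Q(X):=\frac12\sum_{i=1}^N\frac{p_i}{\vartheta+2p_i}|x_i|^2 .
\]

\begin{theorem}\label{thm:HJB}
Let Assumption~\ref{ass} hold, with any $d\ge1$.
\begin{enumerate}
\item For every $X\in\R^m$ and every weak control, \eqref{eq:state} has a unique adapted solution.
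\item The value $v_\lambda$ belongs to $W^{2,r}_\loc(\R^m)$ for all $r<\infty$, and $|v_\lambda(X)-Q(X)|\le C(1+|X|)$. It is the unique solution of polynomial growth of \eqref{eq:HJB} on $\R^m$. If $d\ge2$, it is also the unique such solution on $\hX$.
\item Put
\[
q_\lambda:=\Ham^{-1}(\vartheta v_\lambda+\nabla E\cdot\nabla v_\lambda-E),\qquad
h_\lambda:=\sqrt{2\Ham'(q_\lambda)},
\]
so that $q_\lambda=\Delta v_\lambda$ almost everywhere. For every $X\in\R^m$, the feedback equation
\begin{equation}\label{eq:feedback}
\mathrm dX_t=-\nabla E(X_t)\dd t+h_\lambda(X_t)\dd W_t,\qquad X_0=X,
\end{equation}
has a weak solution, unique in law. The minimum of $J_\lambda(X;\cdot)$ over weak controls is $v_\lambda(X)$. It is attained exactly when $\pi_t=\varpi_{q_\lambda(X_t)}$ almost everywhere.
\item On any open set where $E\in C^{1,1}_\loc$, one has $v_\lambda\in C^{2,\beta}_\loc$ for every $\beta<1$. Where $E\in C^{2,\alpha}_\loc$ with $0\le\alpha<1$, one has $q_\lambda,h_\lambda\in C^{1,\alpha}_\loc$.
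\end{enumerate}
\end{theorem}

The next result determines when the equation holds classically at collisions.

\begin{theorem}\label{thm:collision}
Suppose that $\nu$ has compact support and that $\M$ is bounded. For every $d\ge1$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $p_1=\dots=p_N$.
\item $v_\lambda\in C^{2,\beta}_\loc(\R^m)$ for every $\beta<1$, and $h_\lambda|_{\hX}$ has a locally Lipschitz extension to $\R^m$.
\item $h_\lambda|_{\hX}$ has a continuous extension to $\R^m$.
\end{enumerate}
In particular, $v_\lambda\in C^2(\R^m)$ if and only if the masses are equal.
\end{theorem}

\noindent\textbf{Optimal strong controls.}
By Theorem~\ref{thm:HJB}, an optimal strong control exists exactly when \eqref{eq:feedback} has a strong solution.

\begin{theorem}\label{thm:strong}
Let Assumption~\ref{ass} hold. Equation \eqref{eq:feedback} has a pathwise unique strong solution in each of the following cases:
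\begin{enumerate}[label=\textup{(\alph*)}]
\item $d\ge2$ and $\M\in L^d(\Sph)$, for every $X\in\hX$;
\item $d\ge2$ and $\M\in L^2(\Sph)$, for almost every $X$;
\item $d=1$ and $\nu$ is arbitrary, for every $X\in\hX$;
\item $\nu$ has finite support, for every $X$ at which $E$ is differentiable;
\item $\nu$ has compact support, $\M$ is bounded, and the masses are equal, for every $X\in\R^m$.
\end{enumerate}
In each case $\pi_t^*=\varpi_{q_\lambda(X_t)}$ is, up to null sets, the unique optimal strong control. If $d\ge2$, the solution does not meet $\Coll$ at positive times.
\end{theorem}

\begin{remark}
For the targets of \cite{GGZ}, these statements contain \cite[Theorem~1.2]{GGZ}. They extend it to $d=1$, apart from collision avoidance, and supply the uniqueness not asserted in \cite[Remark~3.9]{GGZ}. We do not decide strong solvability outside the cases of Theorem~\ref{thm:strong}. The Euler chain of \cite[Theorem~1.3]{GGZ} is not considered here.
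\end{remark}

\subsection{Organization and notation}

Section~\ref{sec:energy} proves parts (i) and (ii) of Theorem~\ref{thm:energy}, and Appendix~\ref{app} proves part (iii). Section~\ref{sec:control} proves Theorems~\ref{thm:HJB} and~\ref{thm:collision}. Section~\ref{sec:strong} proves Theorem~\ref{thm:strong}. The positive constants $c$ and $C$ may change from line to line.

\begin{center}
\begin{tabular}{@{}ll@{}}
$S$, $s$ & convex part of the energy and its selected subgradient;\\
$\M$, $g$ & concentration function and the associated second-order bound;\\
$\jap X$ & $(1+|X|^2)^{1/2}$;\\
$B_R$, $\zeta_R$ & centered open ball and the exit time of a process from it.
\end{tabular}
\end{center}

\section{Regularity of the energy for general targets}\label{sec:energy}

We first prove the two-sided expansion, then examine collisions, and finally verify (M1)--(M3).

\subsection{Laguerre cells and the two-sided expansion}

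For $\psi\in\R^N$ put
\[
\ell_{ij}(y):=(x_i-x_j)\cdot y-\psi_i+\psi_j,\qquad
V_i=V_i(X,\psi):=\{y:\ell_{ij}(y)\ge0\text{ for all }j\}.
\]
These are the Laguerre cells with weights $\frac12|x_i|^2-\psi_i$. Integrating $x_i\cdot y-\psi_i$ against a splitting gives, for all $X$ and $\psi$,
\begin{equation}\label{eq:dual}
S(X)\le\Kant(X,\psi):=\sum_ip_i\psi_i+\int\max_i(x_i\cdot y-\psi_i)\dd\nu .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:energy}\textup{(i)}]
Since $g(X)<\infty$, the measure $\nu$ vanishes on every hyperplane normal to some $e_{ij}$. The cells therefore overlap in null sets, and the convex function $\Kant(X,\cdot)$ is differentiable with partial derivatives $p_i-\nu(V_i)$. It is invariant under adding a common constant to the $\psi_i$, and is bounded below by $\sum_ip_i(\psi_i-\min_k\psi_k)-C$. Hence it has a minimizer $\psi$.

The corresponding cells are balanced, meaning that $\nu(V_i)=p_i$. They define a splitting which gives equality in \eqref{eq:dual}. Let $\bar s\in\partial S(X)$ be its moment vector. Applying \eqref{eq:dual} at $X+\Xi$ with the same $\psi$, we find
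\begin{align*}
0\le S(X+\Xi)-S(X)-\bar s\cdot\Xi
&\le\sum_i\int_{V_i}\max_j\bigl((\xi_j-\xi_i)\cdot y-\ell_{ij}(y)\bigr)\dd\nu\\
&\le\sum_{i<j}|\xi_i-\xi_j|\int_{\{|\ell_{ij}(y)|<|\xi_i-\xi_j||y|\}}|y|\dd\nu\\
&\le\sum_{i<j}\frac{\M(e_{ij})}{r_{ij}}|\xi_i-\xi_j|^2 .
\end{align*}
The last step is \eqref{eq:M} with $\eps=|\xi_i-\xi_j|/r_{ij}$. Thus $S$ is differentiable at $X$, we have $\bar s=s(X)$, and \eqref{eq:twosided} holds.

For arbitrary $X',\Theta\in\R^m$, convexity gives
\[
S(X'+\Theta)\ge S(X)+s(X)\cdot(X'-X)+s(X')\cdot\Theta .
\]
Comparing with the upper bound just proved, we get $(s(X')-s(X))\cdot\Theta\le2g(X)|X'-X+\Theta|^2$. Maximizing over $|\Theta|=|X'-X|$ yields
\begin{equation}\label{eq:pointLip}
|s(X')-s(X)|\le8g(X)|X'-X|,\qquad X'\in\R^m .
\end{equation}
If $\M$ is bounded, then $g$ is locally bounded on $\hX$, so $E\in C^{1,1}_\loc(\hX)$.
\end{proof}

\subsection{Behavior at collisions}

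\begin{lemma}\label{lem:kink}
Let $x_1=x_2$, let $(\nu_i)$ be an optimal splitting at $X$, and put $\mu:=\nu_1+\nu_2$. Let $\Theta=(\theta_i)\in\R^m$ be such that $f(y):=(\theta_1-\theta_2)\cdot y$ is not $\mu$-almost everywhere constant. Then $t\mapsto S(X+t\Theta)$ is not differentiable at $0$.
\end{lemma}

\begin{proof}
Subtract from $\arctan f$ its $\mu$-average and call the result $\phi$. Then $\int f\phi\dd\mu>0$. For small $\eps>0$, replace $\nu_1,\nu_2$ by
\[
\nu_1^\pm:=\Bigl(\frac{p_1}{p_1+p_2}\pm\eps\phi\Bigr)\mu,\qquad\nu_2^\pm:=\mu-\nu_1^\pm .
\]
Both splittings are optimal because $x_1=x_2$. Their moment vectors belong to $\partial S(X)$, and their scalar products with $\Theta$ differ by $2\eps\int f\phi\dd\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}\textup{(ii)}]
If $\M\in L^r$ and $r<d$, polar coordinates in $x_i-x_j$ show that $g\in L^r_\loc(\R^m)$. By \eqref{eq:pointLip}, the difference quotients of $s$ are dominated by $8g$. Hence $s\in W^{1,r}_\loc$.

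Suppose now that $\nu$ has no atoms and that $S\in W^{2,d}_\loc(\R^m)$. By Fubini's theorem there are $x_2,\dots,x_N$ such that the convex function $f(z):=S(x_2+z,x_2,\dots,x_N)$ lies in $W^{2,d}_\loc(\R^d)$. As $t\downarrow0$, the functions $f_t(z):=(f(tz)-f(0))/t$ converge locally uniformly to the directional derivative $f'(0;z)$. Moreover,
\[
\|D^2f_t\|_{L^d(B_1)}=\|D^2f\|_{L^d(B_t)}\longrightarrow0 .
\]
So $f'(0;\cdot)$ is linear. This contradicts Lemma~\ref{lem:kink}, since $\nu_1+\nu_2$ is not concentrated at a point.
\end{proof}

The next estimate shows that $s\cdot\Theta$ remains regular when nearby sites have nearby components $\theta_i$.

\begin{lemma}\label{lem:exchange}
If $\nu$ has compact support and $\M$ is bounded, then for $X,X'\in\hX$ and $\Theta\in\R^m$,
\[
|(s(X)-s(X'))\cdot\Theta|\le C\sum_{i\ne j}|\theta_i-\theta_j|\min\Bigl\{1,\frac{|X-X'|}{|x_i-x_j|}\Bigr\}.
\]
\end{lemma}

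\begin{proof}
Let $\nu(B_R)=1$. Take balanced cells $V_i(X,\psi)$ and $V_i'=V_i(X',\psi')$, and put $\mu_{ij}:=\nu(V_i\cap V_j')$. Since
\[
(s(X)-s(X'))\cdot\Theta=\sum_{i\ne j}\int_{V_i\cap V_j'}y\cdot(\theta_i-\theta_j)\dd\nu ,
\]
it suffices to prove $\mu_{ij}\le C|X-X'|/r_{ij}$ for $i\ne j$.

Draw an edge $k\to l$ when $k\ne l$ and $\mu_{kl}>0$. The $k$th row and the $k$th column of $(\mu_{kl})$ both sum to $p_k$. Hence every edge lies on a directed cycle of length at most $N$. Put $\chi:=\psi-\psi'$. For an edge $k\to l$ and $y\in V_k\cap V_l'\cap B_R$,
\begin{equation}\label{eq:edge}
0\le\ell_{kl}(y)\le\ell_{kl}(y)-\ell'_{kl}(y)\le2R|X-X'|-\chi_k+\chi_l .
\end{equation}
In particular, $\chi_k-\chi_l\le2R|X-X'|$ on every edge. Given an edge $i\to j$, summing along the rest of its cycle gives $\chi_j-\chi_i\le2(N-1)R|X-X'|$. By \eqref{eq:edge}, the set $V_i\cap V_j'\cap B_R$ lies in a slab of width $2NR|X-X'|/r_{ij}$. The bound on $\M$ concludes the proof.
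\end{proof}

\subsection{Integrability of the concentration function}

\begin{lemma}\label{lem:examples}
Statements \textup{(M1)--(M3)} hold.
\end{lemma}

\begin{proof}
For (M1), the range $\eps\ge1/4$ in \eqref{eq:M} is controlled by the first moment. Let $\eps<1/4$ and write $y=ue+y'$ with $y'\perp e$. On the domain of integration, $|u-t|\le2\eps(1+|t|+|y'|)$, and $1+|y|$ is comparable to $1+|t|+|y'|$. The integral is therefore at most $C\eps\int_{e^\perp}(1+|y'|)^{2-k}\dd y'\le C\eps$.

Now let $\nu(B_R)=1$, and let $\nu_e$ be the image of $\nu$ under $y\mapsto e\cdot y$. Write $\|\nu_e\|_\infty$ for the essential supremum of its density, with value $\infty$ if there is no density. Then
\[
\M(e)\le2(1+R)^2\|\nu_e\|_\infty .
\]
The maximal estimate of Oberlin and Stein \cite{OS} gives, for $d\ge3$, $r>d/(d-1)$, and $f\in C_c(\R^d)$,
\[
\biggl(\int_{\Sph}\sup_t\Bigl|\int_{\{e\cdot y=t\}}f\dd\mathcal H^{d-1}\Bigr|^d\dd e\biggr)^{1/d}
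\le C\bigl(\|f\|_{L^1}+\|f\|_{L^r}\bigr).
\]
Applying it to mollifications of the density and using Fatou's lemma proves (M2).

For (M3), Fourier inversion and the Cauchy--Schwarz inequality give, since $\gamma>2$,
\[
\|\nu_e\|_\infty^2\le C\Bigl(\int_\R|\widehat\nu(ue)|\dd u\Bigr)^2
\le C+C\int_1^\infty|\widehat\nu(ue)|^2u^{\gamma-1}\dd u .
\]
After integration in $e$, the last integral is at most $\int|\widehat\nu(\xi)|^2|\xi|^{\gamma-d}\dd\xi$. This is a constant multiple of the Riesz energy in (M3) \cite[Theorem~3.10]{Mattila}.
\end{proof}

\section{Temperature control on the full configuration space}\label{sec:control}

This section proves Theorems~\ref{thm:HJB} and~\ref{thm:collision}. We construct a solution of the HJB equation first and identify it with the value afterwards.

\subsection{Well-posedness of the controlled dynamics}

Call a process \emph{isotropic} if
\[
\mathrm dX_t=(-PX_t+\beta_t)\dd t+\sigma_t\dd W_t,\qquad X_0=X,
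\]
where $\beta$ and $\sigma$ are progressive, $|\beta_t|\le\kappa$, and $\sigma_t\in[\sqrt{2a},\sqrt2]$ is scalar. Solutions of \eqref{eq:state} and \eqref{eq:feedback} are isotropic. So are convex combinations of isotropic processes driven by the same $W$. We use three standard facts, whose constants are uniform over this class.

First, variation of constants and the Burkholder--Davis--Gundy inequality give, for $k\ge1$,
\begin{equation}\label{eq:moments}
\sup_{t\ge0}\E|X_t-e^{-Pt}X|^k\le C_k,\qquad\E\sup_{t\le T}|X_t|^k\le C_{k,T}\jap X^k .
\end{equation}

Second, Krylov's estimate \cite[Chapter~2]{Krylov} states that, for Borel $f$,
\begin{equation}\label{eq:Krylov}
\E\int_0^{\zeta_R}|f(X_t)|\dd t\le C_R\|f\|_{L^m(B_R)} .
\end{equation}
Thus the process spends no time in null sets. By mollification, It\^o's formula holds for functions in $W^{2,r}_\loc$ with $r>m$.

Third, the drift is bounded on $[0,T\wedge\zeta_R]$. By Girsanov's theorem and a time change, under an equivalent probability there is a Brownian motion $B$ such that
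\begin{equation}\label{eq:timechange}
X_t=X+B_{\int_0^t\sigma^2},\qquad t\le T\wedge\zeta_R .
\end{equation}
Consequently, a given affine subspace of codimension at least two is almost surely not visited at positive times. This applies to the subspaces forming $\Coll$ when $d\ge2$.

In the sequel, difference quotients are set to zero where the two arguments coincide.

\begin{lemma}\label{lem:k}
Let $(X_t)$ and $(\widetilde X_t)$ be isotropic processes with the same $W$ and the same starting point $X$. Then
\[
k_t:=\frac{|s(X_t)-s(\widetilde X_t)|}{|X_t-\widetilde X_t|}
\qquad\text{satisfies}\qquad\E\int_0^Tk_t\dd t\le C_T\jap X .
\]
\end{lemma}

\begin{proof}
Let $S_\eps$ be a mollification of $S$. It is convex and $\kappa$-Lipschitz, and $\nabla S_\eps\to s$ almost everywhere. For $\theta\in[0,1]$ put $X^\theta_t:=(1-\theta)X_t+\theta\widetilde X_t$. It\^o's formula and \eqref{eq:moments} give
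\[
a\,\E\int_0^T\Delta S_\eps(X_t^\theta)\dd t
\le\kappa\,\E|X_T^\theta-X|+\kappa\,\E\int_0^T(|X_t^\theta|+\kappa)\dd t\le C_T\jap X .
\]
By convexity, the operator norm of $D^2S_\eps$ is at most $\Delta S_\eps$. Hence
\[
|\nabla S_\eps(X_t)-\nabla S_\eps(\widetilde X_t)|\le|X_t-\widetilde X_t|\int_0^1\Delta S_\eps(X^\theta_t)\dd\theta .
\]
Neither process spends time in a null set, so Fatou's lemma gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HJB}\textup{(i)}]
Two solutions satisfy $|X_t-\widetilde X_t|\le\int_0^t(1+k_u)|X_u-\widetilde X_u|\dd u$. They coincide by Lemma~\ref{lem:k} and Gronwall's lemma.

For existence, let $X^\eps$ solve \eqref{eq:state} with $s$ replaced by the Lipschitz map $\nabla S_\eps$. These processes are isotropic. By \eqref{eq:moments} and \eqref{eq:Krylov},
\[
\mathcal E_\eps:=\int_0^T|\nabla S_\eps-s|(X^\eps_t)\dd t\longrightarrow0\qquad\text{in probability}.
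\]
With $k$ associated with the pair $X^\eps,X^{\eps'}$, Gronwall's lemma gives
\[
\sup_{t\le T}|X_t^\eps-X_t^{\eps'}|\le(\mathcal E_\eps+\mathcal E_{\eps'})\exp\int_0^T(1+k_t)\dd t .
\]
The exponentials are bounded in probability by Lemma~\ref{lem:k}. So $X^\eps$ converges in probability, locally uniformly in time, to a continuous adapted process $(X_t)$. The integrals $\int_0^t\nabla S_\eps(X_u^\eps)\dd u$ converge to an adapted $\kappa$-Lipschitz process, so $(X_t)$ is isotropic. Lemma~\ref{lem:k}, applied to $X^\eps$ and this limit, gives $\int_0^T|s(X_t^\eps)-s(X_t)|\dd t\to0$ in probability. The limit therefore solves \eqref{eq:state}.
\end{proof}

\begin{proposition}\label{prop:markov}
Let $h:\R^m\to[\sqrt{2a},\sqrt2]$ be Borel. For every starting point, the equation $\mathrm dX_t=-\nabla E(X_t)\dd t+h(X_t)\dd W_t$ has a weak solution, unique in law. Two solutions with the same starting point and the same $W$ almost surely agree at every time $t$ such that
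\begin{equation}\label{eq:criterion}
\int_0^t\frac{|h(X_u)-h(\widetilde X_u)|^2}{|X_u-\widetilde X_u|^2}\dd u<\infty .
\end{equation}
In particular, if $h$ is locally Lipschitz, there is a pathwise unique strong solution.
\end{proposition}

\begin{proof}
The clock $\int_0^th(X_u)^2\dd u$ transforms the equation into
\[
\mathrm dU_t=-h(U_t)^{-2}\nabla E(U_t)\dd t+\mathrm dB_t,
\]
and the clock $\int_0^th(U_u)^{-2}\dd u$ reverses this transformation. The new drift is Borel with linear growth. Weak existence and uniqueness in law follow from Girsanov's theorem \cite[Section~5.3.B]{KS}.

Let $A_t$ be the sum of $2\int_0^tk_u\dd u$ and $m$ times the integral in \eqref{eq:criterion}. Stop $e^{-A_t}|X_t-\widetilde X_t|^2$ at $\inf\{t:A_t>n\}$. By It\^o's formula, the stopped process is a nonnegative local supermartingale starting from zero, so it vanishes. Letting $n\to\infty$ proves the second assertion. The last one follows from the Yamada--Watanabe theorem \cite{YW}: weak existence and pathwise uniqueness imply strong existence.
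\end{proof}

\subsection{The HJB equation and proof of Theorem~\ref{thm:HJB}}

The quadratic form $Q$ satisfies $\vartheta Q+PX\cdot\nabla Q=\frac12X\cdot PX$. Therefore
\begin{equation}\label{eq:G}
E-\vartheta Q-\nabla E\cdot\nabla Q=G+\tfrac12\kappa^2,\qquad G:=s\cdot\nabla Q-S .
\end{equation}
The function $G$ is positively one-homogeneous, and $|G(X)|\le C|X|$.

\begin{proof}[Proof of Theorem~\ref{thm:HJB}\textup{(ii)--(iv)}]
\textit{Step 1: construction of a solution.}
The function $\mathfrak a(t):=t/\Ham^{-1}(\Ham(0)+t)$ extends continuously to $t=0$ and takes values in $[a,1]$. With
\[
\mathcal Bw:=\vartheta w+\nabla E\cdot\nabla w-E-\Ham(0),
\]
equation \eqref{eq:HJB} is equivalent to $\mathfrak a(\mathcal Bw)\Delta w=\mathcal Bw$.

Fix $r>m$ and $R>0$. Given $\bar w\in C^1(\overline B_R)$, consider the linear problem
\[
\mathfrak a(\mathcal B\bar w)\Delta w=\mathcal Bw\quad\text{in }B_R,\qquad w=Q\quad\text{on }\partial B_R .
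\]
After division by $\mathfrak a(\mathcal B\bar w)$, its principal part is the Laplacian. The other coefficients are bounded independently of $\bar w$, and the zeroth-order coefficient has the sign required by the maximum principle. It thus has a unique solution in $W^{2,r}(B_R)$ \cite[Theorem~9.15]{GT}.

Put $\mathcal L:=\mathfrak a(\mathcal B\bar w)\Delta-\nabla E\cdot\nabla-\vartheta$ and $\Psi:=\jap X+(m+\kappa)/\vartheta$. Then $\mathcal L\Psi\le-\vartheta\jap X$, while \eqref{eq:G} gives $|\mathcal L(w-Q)|\le C\jap X$. The maximum principle \cite[Theorem~9.1]{GT} yields
\begin{equation}\label{eq:wQ}
|w-Q|\le C\jap X,
\end{equation}
with $C$ independent of $\bar w$ and $R$.

By the global $W^{2,r}$ estimate \cite[Theorem~9.13]{GT}, the range of $\bar w\mapsto w$ is bounded in $W^{2,r}(B_R)$, hence relatively compact in $C^1(\overline B_R)$. The map is continuous on $C^1(\overline B_R)$: if $\bar w_n\to\bar w$, the coefficients converge uniformly, and every limit point of the solutions solves the limiting linear problem. Schauder's fixed point theorem gives a solution of \eqref{eq:HJB} in $B_R$ satisfying \eqref{eq:wQ}.

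The interior estimate \cite[Theorem~9.11]{GT} lets us pass to a limit in $C^1_\loc$ along a sequence $R\to\infty$. The limit $w_*$ solves \eqref{eq:HJB} on $\R^m$ and satisfies \eqref{eq:wQ}. Its Laplacian is locally bounded, so $w_*\in W^{2,r}_\loc$ for all $r<\infty$. On the ball of center $X$ and radius $\jap X^{-1}$, rescaled to unit size, the coefficients are bounded uniformly in $X$. The same interior estimate gives $|\nabla w_*|\le C\jap X^3$, and the equation then gives
\begin{equation}\label{eq:Lapgrowth}
|\Delta w_*|\le C\jap X^4 .
\end{equation}

\medskip\noindent\textit{Step 2: verification and uniqueness.}
Define
\[
\mathcal D(q,\varpi):=q\bar u(\varpi)+\lambda\Ent(\varpi)-\Ham(q).
\]
This is $\lambda$ times the relative entropy of $\varpi$ with respect to $\varpi_q$. It is nonnegative and vanishes only for $\varpi=\varpi_q$.

Let $O=\R^m$, or let $d\ge2$ and $O=\hX$. Let $w$ be a solution of polynomial growth on $O$, let $X\in O$, and let $\pi$ be a weak control. Exhaust $O$ by relatively compact open sets, and let $T_n$ be the minimum of $T$ and the exit time from the $n$th set. The state never leaves $O$, so almost surely $T_n=T$ for large $n$. It\^o's formula and \eqref{eq:HJB} give
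\begin{multline*}
\E\bigl[e^{-\vartheta T_n}w(X_{T_n})\bigr]+\E\int_0^{T_n}e^{-\vartheta t}\bigl(E(X_t)+\lambda\Ent(\pi_t)\bigr)\dd t\\
=w(X)+\E\int_0^{T_n}e^{-\vartheta t}\mathcal D(\Delta w(X_t),\pi_t)\dd t .
\end{multline*}
Let $n\to\infty$ and then $T\to\infty$. The first term tends to zero by \eqref{eq:moments} and the growth bound. The two integrals converge monotonically. Thus, with both sides possibly infinite,
\begin{equation}\label{eq:verif}
J_\lambda(X;\pi)=w(X)+\E\int_0^\infty e^{-\vartheta t}\mathcal D(\Delta w(X_t),\pi_t)\dd t .
\end{equation}
Apply Proposition~\ref{prop:markov} to a Borel version of $\sqrt{2\Ham'(\Delta w)}$. It provides a weak control with $\pi_t=\varpi_{\Delta w(X_t)}$, for which the last term vanishes. So $w(X)$ is the minimum of the cost over weak controls. This proves $w=w_*$ on $O$ and characterizes the optimal weak controls.

\medskip\noindent\textit{Step 3: strong controls have the same value.}
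Let $q:=\Delta w_*$ and let $q_n$ be mollifications of $q$. They converge to $q$ in $L^m_\loc$ and satisfy \eqref{eq:Lapgrowth} uniformly. By Proposition~\ref{prop:markov}, the smooth coefficient $\sqrt{2\Ham'(q_n)}$ gives a strong solution $X^n$, hence a strong control $\pi^n_t=\varpi_{q_n(X_t^n)}$. We have
\[
\mathcal D(q,\varpi_{q_n})=\Ham(q_n)+\Ham'(q_n)(q-q_n)-\Ham(q)\le|q-q_n| .
\]
Split the integral in \eqref{eq:verif} at $\zeta_R$. Using \eqref{eq:Krylov} before this time and the Cauchy--Schwarz inequality with \eqref{eq:moments} after it, we obtain
\[
0\le J_\lambda(X;\pi^n)-w_*(X)\le C_R\|q-q_n\|_{L^m(B_R)}
+C\jap X^4\int_0^\infty e^{-\vartheta t}\P(\zeta_R\le t)^{1/2}\dd t .
\]
The last term tends to zero as $R\to\infty$, uniformly in $n$, by \eqref{eq:moments}. Hence $v_\lambda=w_*$, which completes (ii) and (iii).

\medskip\noindent\textit{Step 4: local regularity.}
By Sobolev embedding, $\nabla v_\lambda\in C^{0,\beta}_\loc(\R^m)$ for all $\beta<1$. Where $E\in C^{1,1}_\loc$, the definition of $q_\lambda$ gives $q_\lambda\in C^{0,\beta}_\loc$, and Schauder theory gives $v_\lambda\in C^{2,\beta}_\loc$. Substituting this regularity into the same definition proves the rest of (iv).
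\end{proof}

\subsection{Regularity at collisions and proof of Theorem~\ref{thm:collision}}

Throughout this subsection $\nu$ has compact support and $\M$ is bounded. In particular, $s$ and $G$ are continuous on $\hX$. Unequal masses will be detected through the behavior of $\nabla v_\lambda$ at infinity.

\begin{lemma}\label{lem:infinity}
If $e^{-Pt}\bar X\in\hX$ for almost every $t>0$, then $L^{-1}\nabla v_\lambda(L\bar X)\to\nabla Q(\bar X)$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Put $w:=v_\lambda-Q$ and
\[
\omega_L(t,\Xi):=L^{-1}w(Le^{Pt}\bar X+\Xi),\qquad(t,\Xi)\in(-1,1)\times B_1,\quad L\ge1 .
\]
We must show that $\nabla_\Xi\omega_L(0,0)\to0$.

\medskip\noindent\textit{Step 1: $\omega_L(0,\cdot)$ converges to a constant.}
It\^o's formula for $e^{-\vartheta t}Q(X_t)$ and \eqref{eq:G} give, uniformly in $X$ and in the control,
\[
\E\int_0^\infty e^{-\vartheta t}E(X_t)\dd t=Q(X)+\E\int_0^\infty e^{-\vartheta t}G(X_t)\dd t+O(1).
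\]
Take $X=L\bar X+\Xi$. By \eqref{eq:moments}, $X_t/L\to e^{-Pt}\bar X$ in $L^2$, uniformly in the control. The function $G$ is homogeneous, has linear growth, and is continuous at $e^{-Pt}\bar X$ for almost every $t$. By dominated convergence,
\[
L^{-1}\E\int_0^\infty e^{-\vartheta t}G(X_t)\dd t\longrightarrow\int_0^\infty e^{-\vartheta t}G(e^{-Pt}\bar X)\dd t,
\]
again uniformly in the control. The entropy cost is nonnegative, and it is a finite constant for the uniform law. Hence $\omega_L(0,\Xi)$ has the same limit, which does not depend on $\Xi$.

\medskip\noindent\textit{Step 2: compactness of the gradients.}
Put $F_L(q):=L^{-1}(\Ham(Lq+\Delta Q)-\Ham(\Delta Q))$, so that $F_L(0)=0$ and $a\le F_L'\le1$. With $X=Le^{Pt}\bar X+\Xi$, we have $\partial_t\omega_L=P(X-\Xi)\cdot\nabla\omega_L$. Equations \eqref{eq:HJB} and \eqref{eq:G} become
\[
\partial_t\omega_L-F_L(\Delta\omega_L)+(P\Xi-s(X))\cdot\nabla\omega_L
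=\frac{G(X)+\frac12\kappa^2+\Ham(\Delta Q)}L-\vartheta\omega_L .
\]
The function $\omega_L$, the first-order coefficient, and the right-hand side are bounded independently of $L$.

We use the interior gradient estimate of \cite[Section~7]{CKS}. It applies to $W^{2,1}_r$ solutions, $r>m+2$, of $\partial_t\omega-F(D^2\omega)+b\cdot\nabla\omega=f$, where $F$ is uniformly elliptic, $F(0)=0$, and $b,f$ are bounded and measurable. It bounds a H\"older norm of $\nabla\omega$ on smaller cylinders in terms of the dimension, the ellipticity constants, and the suprema of $|\omega|,|b|,|f|$. Thus the functions $\omega_L(0,\cdot)$ are relatively compact in $C^1(\overline B_{1/2})$. By Step~1 their gradients tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collision}]
Assume (a). Then $E$ is invariant under permutations of the sites, and so is $v_\lambda$ by uniqueness. Suppose that $\nabla v_\lambda\in C^{0,\beta}_\loc(\R^m)$ for some $\beta\in(0,1]$. Comparing $X$ with the configuration in which $x_i$ and $x_j$ are exchanged gives
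\[
|\nabla_{x_i}v_\lambda(X)-\nabla_{x_j}v_\lambda(X)|\le C_R\,r_{ij}^\beta,\qquad X\in B_R .
\]
Apply Lemma~\ref{lem:exchange} with $\Theta=\nabla v_\lambda(X)$ and use $r^\beta\min\{1,t/r\}\le t^\beta$. Since $s$ is bounded, $s\cdot\nabla v_\lambda$ is $\beta$-H\"older on $B_R\cap\hX$. So $q_\lambda|_{\hX}$ extends to a function in $C^{0,\beta}_\loc(\R^m)$.

This applies to every $\beta<1$, and Schauder theory gives $v_\lambda\in C^{2,\beta}_\loc(\R^m)$. It then applies with $\beta=1$, which proves (b). Clearly (b) implies (c).

Assume (c). Since $q_\lambda$ is locally bounded on $\R^m$ and $\Ham'$ is injective, $q_\lambda|_{\hX}$ extends continuously. Hence so does $(s\cdot\nabla v_\lambda)|_{\hX}$. Fix $X$ with $x_1=x_2$ and put $\Theta:=\nabla v_\lambda(X)$. Then $s(X')\cdot\Theta$ has a limit as $X'\to X$ within $\hX$. This function is the weak derivative of the Lipschitz function $S$ in the direction $\Theta$. Therefore $t\mapsto S(X+t\Theta)$ is differentiable at $0$. As $\nu$ charges no hyperplane, Lemma~\ref{lem:kink} yields
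\[
\nabla_{x_1}v_\lambda=\nabla_{x_2}v_\lambda\qquad\text{on }\{x_1=x_2\}.
\]
Suppose that $p_1\ne p_2$. Choose a unit vector $e$, and set $\bar x_1=\bar x_2=e$ and $\bar x_k=ke$ for $k\ge3$. Along $e^{-Pt}\bar X$ each pair of sites collides at most once. Lemma~\ref{lem:infinity} then gives $p_1/(\vartheta+2p_1)=p_2/(\vartheta+2p_2)$, a contradiction. The labels were arbitrary, so (a) holds.

Finally, $v_\lambda\in C^2(\R^m)$ implies (c), which proves the last assertion.
\end{proof}

\section{Strong solvability of the feedback equation}\label{sec:strong}

This section proves Theorem~\ref{thm:strong}. By Theorem~\ref{thm:HJB}, \eqref{eq:timechange}, and the Yamada--Watanabe theorem, only pathwise uniqueness remains. Case (e) follows from Theorem~\ref{thm:collision} and Proposition~\ref{prop:markov}, since changing $h_\lambda$ on $\Coll$ does not change the equation.

\subsection{Targets with integrable concentration function}

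\begin{proof}[Proof of Theorem~\ref{thm:strong}\textup{(a), (b)}]
We verify \eqref{eq:criterion} for all $t$. Fix $R>0$. Since $\nabla v_\lambda\in W^{1,2m}_\loc$, the pointwise maximal inequality for Sobolev functions \cite{Hajlasz} gives $f_R\in L^{2m}(B_R)$ such that
\[
|\nabla v_\lambda(X)-\nabla v_\lambda(X')|\le(f_R(X)+f_R(X'))|X-X'|
\]
for $X,X'\in B_R$ outside a null set. For such points, the definition of $h_\lambda$ and \eqref{eq:pointLip} imply
\[
|h_\lambda(X)-h_\lambda(X')|\le C_R\bigl(1+f_R(X)+f_R(X')+g(X)\bigr)|X-X'| .
\]
By \eqref{eq:Krylov}, $f_R^2$ is integrable along either solution until it leaves $B_R$.

It remains to integrate $g^2$ along one solution. Put $\phi(z):=\M(z/|z|)^2/|z|^2$. By \eqref{eq:timechange}, it suffices to show that
\[
\int_0^T\phi(z+B_t)\dd t<\infty\qquad\text{almost surely, for all }T,
\]
where $B$ is a Brownian motion in $\R^d$ and $z\ne0$ is one of the initial differences $x_i-x_j$. Since $d\ge2$, the path stays in some annulus up to time $T$. We may thus replace $\phi$ by $\phi_n:=\phi\,\id_{\{1/n<|\cdot|<n\}}$ with $n$ arbitrary.

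In case (b), $\phi_n\in L^1(\R^d)$ and
\[
\int_{\R^d}\E\int_0^T\phi_n(z+B_t)\dd t\dd z=T\|\phi_n\|_{L^1}<\infty .
\]
This gives the claim for almost every $z$, hence for almost every $X$.

In case (a), let $\Gamma_t$ be the density of $B_t$. In polar coordinates,
\[
\E\phi_n(z+B_t)=\int_{\Sph}\M(e)^2K_t(e)\dd e,\qquad
K_t(e):=\int_{1/n}^nu^{d-3}\,\Gamma_t(ue-z)\dd u .
\]
We have $\|K_t\|_{L^1}\le n^2$. Integrating the Gaussian along a line gives $\|K_t\|_{L^\infty}\le C_nt^{-(d-1)/2}$. By H\"older's inequality,
\[
\E\phi_n(z+B_t)\le\|\M\|_{L^d}^2\|K_t\|_{L^1}^{1-2/d}\|K_t\|_{L^\infty}^{2/d}\le C_nt^{-1+1/d}.
\]
This is integrable at $t=0$, for every $z$.
\end{proof}

\subsection{Crossing a hyperplane}

In the remaining cases the diffusion coefficient may jump across hyperplanes. Write points of $\R^m$ as $(z,y)\in\R\times\R^{m-1}$. The following proof uses both that the noise is scalar and that the interface is flat.

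\begin{proposition}\label{prop:flat}
Let $b^\pm:\R^m\to\R^m$ be bounded and Lipschitz, and let $h^\pm\in C^3_b(\R^m)$ satisfy $\inf h^\pm>0$. Set $(b,h):=(b^+,h^+)$ on $\{z>0\}$ and $(b,h):=(b^-,h^-)$ on $\{z\le0\}$. Suppose that $X_t=(Z_t,Y_t)$ and $\widetilde X_t=(\widetilde Z_t,\widetilde Y_t)$ solve
\[
\mathrm dX_t=b(X_t)\dd t+h(X_t)\dd W_t
\]
with the same $W$, up to an almost surely positive stopping time $\zeta$. If they have the same, possibly random, initial value in $\{z=0\}$, then almost surely they coincide on a neighborhood of $t=0$.
\end{proposition}

\begin{proof}
We work on $[0,\zeta]$. By the occupation formula, neither process spends time on $\{z=0\}$. Put
\[
\delta_t:=|X_t-\widetilde X_t|,\qquad I_t:=\id_{\{Z_t\widetilde Z_t<0\}} .
\]
If $f$ is bounded and Lipschitz on each half-space, then $|f(X_t)-f(\widetilde X_t)|\le C(\delta_t+I_t)$ for almost every $t$. All constants below depend only on $m$, $b^\pm$, and $h^\pm$.

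\medskip\noindent\textit{Step 1: time spent on opposite sides.}
For $\theta\in[0,1]$, the process $Z^\theta:=(1-\theta)Z+\theta\widetilde Z$ has bounded coefficients, and its diffusion coefficient is bounded below. By Tanaka's formula, its expected local time at any level is at most $C(t+\sqrt t)$. With $\varphi_k:=\frac k2\id_{[-1/k,1/k]}$, the occupation formula gives $\E\int_0^{t\wedge\zeta}\varphi_k(Z_u^\theta)\dd u\le C(t+\sqrt t)$.

Where $I_u=1$, the integral $\int_0^1\varphi_k(Z_u^\theta)\dd\theta$ tends to $|Z_u-\widetilde Z_u|^{-1}$. By Fatou's lemma,
\[
\Lambda_t:=\int_0^t\frac{I_u}{|Z_u-\widetilde Z_u|}\dd u<\infty .
\]
Let $\widetilde L$ be the local time of $\widetilde Z$ at zero, and put $A_t:=t+\Lambda_t+\widetilde L_t$. For $\eta\in(0,1)$, the stopping time
\[
T_\eta:=\zeta\wedge\inf\{t:A_t+|\widetilde Z_t|\ge\eta\}
\]
is almost surely positive. From now on $t\le T_\eta$. Note that $I_t\dd t\le\delta_t\dd\Lambda_t$.

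\medskip\noindent\textit{Step 2: a corrected normal difference.}
Define
\[
\varrho_t^\pm:=\frac{h^\pm(0,Y_t)}{h^\pm(0,\widetilde Y_t)},\qquad
D_t:=Z_t-\varrho_t^{\varsigma}\widetilde Z_t,
\]
where $\varsigma=+$ if $\widetilde Z_t>0$ and $\varsigma=-$ otherwise. We have $c\le\varrho^\pm\le C$ and $|\varrho^\pm-1|\le C\delta$, so
\begin{equation}\label{eq:ZD}
|Z-\widetilde Z-D|\le C\delta|\widetilde Z| .
\end{equation}
It\^o's formula for $\log h^\pm(0,Y)-\log h^\pm(0,\widetilde Y)$ shows that the drift and diffusion coefficients of $\varrho^\pm$ are bounded by $C\min\{1,\delta+I\}$. The processes $\varrho^\pm$ are driven by $W^2,\dots,W^m$, whereas $\widetilde Z$ is driven by $W^1$. Tanaka's formula therefore gives
\[
\mathrm dD=\mathrm dZ-\varrho^\varsigma\dd\widetilde Z-\widetilde Z\dd\varrho^\varsigma-\tfrac12(\varrho^+-\varrho^-)\dd\widetilde L
=:\gamma\cdot\mathrm dW+\mathrm dK .
\]
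Here $\mathrm d\varrho^\varsigma$ stands for $\mathrm d\varrho^+$ or $\mathrm d\varrho^-$ according to the sign $\varsigma$. The finite-variation part satisfies $|\mathrm dK|\le C\delta\dd A$, and $|\gamma|\le C$.

Where $I=0$ there is a better bound on $\gamma$. Put $f^\pm(z,y):=h^\pm(z,y)/h^\pm(0,y)$. Then
\[
h(X)-\varrho^\varsigma h(\widetilde X)=h^\varsigma(0,Y)\bigl(f^\varsigma(Z,Y)-f^\varsigma(\widetilde Z,\widetilde Y)\bigr).
\]
Since $f^\pm(0,\cdot)=1$, we have $|\nabla_yf^\pm(z,y)|\le C|z|$. Together with \eqref{eq:ZD}, this gives
\begin{equation}\label{eq:same}
|\gamma|\le C\bigl(|D|+\delta|\widetilde Z|\bigr)\qquad\text{where }I=0 .
\end{equation}
On opposite sides, the definition of $D$ gives
\begin{equation}\label{eq:opposite}
|D|\ge c\bigl(|Z|+|\widetilde Z|\bigr)=c|Z-\widetilde Z|\qquad\text{where }I=1 .
\end{equation}

\medskip\noindent\textit{Step 3: a first-moment bound for $D$.}
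Fix $\eps\in(0,1)$ and set
\[
\tau:=T_\eta\wedge\inf\{t:\delta_t\ge\eps\}\wedge\inf\{t:|D_t|\ge\eps\sqrt\eta\}.
\]
Consider the planar process $U:=(D,\eps\widetilde Z^2)$ on $[0,\tau]$. It starts from zero, it satisfies $|U|\le C\eps$, and its finite-variation part is bounded by $C\eps\dd A$. The martingale integrand $\gamma'$ of its second component satisfies $|\gamma'|\le C\eps|\widetilde Z|$.

Take Yamada--Watanabe functions $\phi_n\in C^2([0,\infty))$. They vanish near $0$ and satisfy $0\le\phi_n'\le1$, $0\le\phi_n''(x)\le2/(nx)$, and $\phi_n(x)\to x$. Twice the second-order term in It\^o's formula for $\phi_n(|U|)$ is
\[
\phi_n''(|U|)\frac{|U_1\gamma+U_2\gamma'|^2}{|U|^2}+\phi_n'(|U|)\frac{|U_2\gamma-U_1\gamma'|^2}{|U|^3}.
\]
Where $I=0$, \eqref{eq:same} bounds this expression by $C(D^2+\eps^2\widetilde Z^2)/|U|\le C(|D|+\eps)\le C\eps$.

Where $I=1$, \eqref{eq:opposite} bounds its first term by $C/(n|Z-\widetilde Z|)$. It also gives $|\widetilde Z|\le C|U|$, hence $|U_2\gamma-U_1\gamma'|\le C\eps|U|^2$. The second term is then at most $C\eps$.

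Consequently $\E\phi_n(|U_\tau|)\le C(\eps+1/n)\E A_\tau\le C(\eps+1/n)\eta$. Letting $n\to\infty$ gives $\E|D_\tau|\le C\eps\eta$, and so
\begin{equation}\label{eq:PD}
\P\bigl(|D_\tau|\ge\eps\sqrt\eta\bigr)\le C\sqrt\eta .
\end{equation}

\medskip\noindent\textit{Step 4: the tangential components.}
Let $M_t:=\int_0^t(h(X_u)-h(\widetilde X_u))\dd W_u$. On $[0,\tau]$ we have $|X-\widetilde X-M|\le C\eps\eta$. By \eqref{eq:ZD} and the definition of $\tau$, the first coordinate satisfies $|M^1|\le C\eps\sqrt\eta$ on this interval. All coordinates of $M$ have the same quadratic variation, so
\[
\E|M_\tau|^2=m\,\E|M^1_\tau|^2\le C\eps^2\eta .
\]
Hence $\P(\delta_\tau\ge\eps)\le C\eta$. With \eqref{eq:PD}, this gives
\[
\P\Bigl(\sup_{t\le T_\eta}\delta_t>\eps\Bigr)\le C\sqrt\eta,
\]
uniformly in $\eps$. Let $\eps\downarrow0$. Since $T_\eta>0$, the two processes differ at arbitrarily small times with probability at most $C\sqrt\eta$. Letting $\eta\downarrow0$ completes the proof.
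\end{proof}

\subsection{One-dimensional and finitely supported targets}

To apply Proposition~\ref{prop:flat}, we need smoothness of the feedback up to the interface from each side.

\begin{lemma}\label{lem:transmission}
Let $B$ be a ball centered on $\{z=0\}$, and let $w\in W^{2,r}_\loc(B)$ for all $r<\infty$. Suppose that $\Delta w=F^\pm(X,w,\nabla w)$ almost everywhere in $B\cap\{\pm z>0\}$, with $F^\pm$ smooth. Then $w$ is smooth, with bounded derivatives of every order, in both open halves of any smaller concentric ball.
\end{lemma}

\begin{proof}
Suppose that all $y$-derivatives of $w$ of order at most $k$ belong to every $W^{2,r}_\loc(B)$. This holds for $k=0$. The locally bounded map $(w,\nabla w)$ then has $y$-derivatives up to order $k+1$ in every $L^r_\loc$. By the chain rule and H\"older's inequality, so do $F^\pm(X,w,\nabla w)$. Multiplication by $\id_{\{\pm z>0\}}$ commutes with $\partial_y$, so the same is true of $\Delta w$. Interior $L^r$ regularity for the Laplacian gives the hypothesis for $k+1$. By induction, every $y$-derivative of $w$ belongs to $C^1(B)$.

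In each open half-ball, $w$ is smooth by Schauder theory. Differentiating $\partial_z^2w=F^\pm(X,w,\nabla w)-\Delta_yw$ bounds the remaining derivatives, by induction on their order in $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}\textup{(c), (d)}]
In both cases $S$ is the maximum of finitely many distinct linear forms. For finitely supported $\nu$, the splittings form a polytope. For $d=1$, the monotone splitting associated with the ordering of the sites is optimal; in particular, $S$ is linear near every point of $\hX$.

Let $\Pi_1,\dots,\Pi_n$ be the distinct hyperplanes on which two of the forms agree. Let $O$ be the open set where only one form attains the maximum. It is the set where $E$ is differentiable, so it contains the starting point. On $O$ the energy is locally a quadratic polynomial, and $v_\lambda$ and $h_\lambda$ are smooth.

Consider a point lying on exactly one $\Pi_k$, and rotate so that $\Pi_k=\{z=0\}$. Near this point $E$ is a quadratic polynomial on each side, so Lemma~\ref{lem:transmission} applies to $v_\lambda$. On each half of a small ball, $h_\lambda=\sqrt{2\Ham'(\Delta v_\lambda)}$ therefore extends to a function in $C_b^3(\R^m)$, which a cutoff lets us take bounded away from zero. In this ball and off $\Pi_k$, the coefficients of \eqref{eq:feedback} have the form required in Proposition~\ref{prop:flat}. Countably many such balls cover all points of this type.

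Let $T_0:=\inf\{t:X_t\ne\widetilde X_t\}$ for two solutions, and suppose that $\P(T_0<\infty)>0$. If $X_{T_0}\in O$, then \eqref{eq:criterion} holds for some $t>T_0$, which is impossible by Proposition~\ref{prop:markov}. So on $\{T_0<\infty\}$ we have $X_{T_0}\notin O$ and $T_0>0$ almost surely. Intersections of two hyperplanes are not visited at positive times, by \eqref{eq:timechange}. Hence $X_{T_0}$ lies on exactly one $\Pi_k$.

With positive probability, $X_{T_0}$ thus lies on the interface inside one fixed ball of the covering. Condition on this event, shift time by $T_0$, and stop when either solution leaves the ball. Proposition~\ref{prop:flat} shows that the solutions agree for a positive time after $T_0$. This contradicts the definition of $T_0$.
\end{proof}

\appendix
\section{H\"older continuity of the Hessian}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:energy}\textup{(iii)}]
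For $d=1$, the balanced cells are fixed quantile intervals in each ordering chamber. There $S$ and the normalized vector $\psi$ are linear in $X$. Assume now that $d\ge2$.

\medskip\noindent\textit{Step 1: derivatives of cell integrals.}
Let $\mathcal O$ be the open set of parameters $\omega=(X,\psi)\in\hX\times\R^N$ for which all sets $V_i\cap\Omega$ have positive volume. Put $F_{ij}:=V_i\cap V_j\cap\Omega$ and $J_i^f(\omega):=\int_{V_i\cap\Omega}f\dd y$. For $f\in C^1(\R^d)$, the moving-cell formula of \cite{dGKL}, in the form of \cite[Proposition~A.1]{GGZ}, states that $J_i^f\in C^1(\mathcal O)$ and
\begin{equation}\label{eq:moving}
DJ_i^f[\Xi,\chi]=\sum_{j\ne i}\frac1{r_{ij}}\int_{F_{ij}}f(y)\bigl((\xi_i-\xi_j)\cdot y-\chi_i+\chi_j\bigr)\dd\mathcal H^{d-1}(y).
\end{equation}
The right-hand side is locally bounded by $C\|f\|_\infty|(\Xi,\chi)|$. By uniform approximation, the statement extends to $f\in C(\Omega)$.

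\medskip\noindent\textit{Step 2: Lipschitz dependence of the facets.}
Fix $\omega_0\in\mathcal O$ and $i\ne j$. The hyperplane $\{\ell_{ij}=0\}$ separates two cells of positive volume, so it meets $\Omega^\circ$. For $\omega$ near $\omega_0$, parametrize it by affine isometries $T_\omega$ defined on $\R^{d-1}$ and smooth in $\omega$. Choose them so that $T_\omega(0)$ stays in a compact subset of $\Omega^\circ$. Then
\[
T_\omega^{-1}F_{ij}=T_\omega^{-1}\Omega\cap\bigcap_{k\ne i,j}\{\ell_{ik}\circ T_\omega\ge0\}.
\]

If $T_\omega z\in\Omega$ and $0<t<1$, convexity shows that $\Omega$ contains the ball of center $T_\omega((1-t)z)$ and radius $ct$. Hence $(1-C|\omega-\omega'|)T_\omega^{-1}\Omega\subset T_{\omega'}^{-1}\Omega$, and the same holds with $\omega$ and $\omega'$ exchanged. These two sections differ by a set of measure $O(|\omega-\omega'|)$.

Next, $\ell_{ik}\circ T_{\omega_0}$ is not identically zero. Otherwise $\ell_{ik}$ would be a multiple of $\ell_{ij}$. One of the three distinct affine functions $x_l\cdot y-\psi_l$, $l\in\{i,j,k\}$, would then be a strict convex combination of the other two, and its cell would lie in a hyperplane. So, uniformly for $\omega$ near $\omega_0$, the set $\{|\ell_{ik}\circ T_\omega|\le t\}$ has measure $O(t)$ in any fixed ball. Within that ball, the sets $\{\ell_{ik}\circ T_\omega\ge0\}$ for $\omega$ and $\omega'$ differ by measure $O(|\omega-\omega'|)$.

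The same bound follows for the sets $T_\omega^{-1}F_{ij}$. By \eqref{eq:moving}, $f\in C^{0,\alpha}(\Omega)$ therefore implies $J_i^f\in C^{1,\alpha}_\loc(\mathcal O)$.

\medskip\noindent\textit{Step 3: the balancing weights.}
By \eqref{eq:moving}, the derivative of $(J_i^\rho)_i$ with respect to $\psi$ is the negative of the Laplacian of the graph with edge weights $r_{ij}^{-1}\int_{F_{ij}}\rho\dd\mathcal H^{d-1}$. This graph is connected. Indeed, facets of zero weight are convex sets of dimension at most $d-2$, so removing them from $\Omega^\circ$ leaves a connected set. A disconnection of the graph would split this set into two disjoint, nonempty, relatively closed parts.

The derivative is thus invertible on $\{\sum_i\psi_i=0\}$. Since $\Kant(X,\cdot)$ is convex, the balancing vector $\psi(X)$ in this subspace is unique. By the implicit function theorem it is of class $C^{1,\alpha}_\loc$. So is $\nabla_{x_i}S(X)=J_i^{y\rho}(X,\psi(X))$, and $E\in C^{2,\alpha}_\loc(\hX)$.

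\medskip\noindent\textit{Step 4: failure of $C^3$ regularity.}
Let $\nu$ be uniform on $[-\frac12,\frac12]^2$, with $N=2$ and equal masses. By central symmetry, $S(X)=\frac12\int|(x_1-x_2)\cdot y|\dd\nu$. For $x_1-x_2=(1,t)$ this gives
\[
2S=\frac14+\frac{t^2}{12}\quad(0\le t\le1),\qquad 2S=\frac t4+\frac1{12t}\quad(t\ge1).
\]
The one-sided third derivatives at $t=1$ are $0$ and $-\frac12$.
\end{proof}

\end{document}
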